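\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newenvironment{pf}{\par\vspace{1ex}\noindent{\bf Proof}\hspace{0.5em}}{\hfill$\blacksquare$\par\vspace{1ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the limits of row reordering in\\ the Kaczmarz algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Sch\"on showed that a sweep of the Kaczmarz algorithm over $m$ normalized equations with smallest singular value $\sigma$ removes at least a fraction of order $\sigma^2/m^2$ of the squared error. We determine, up to logarithmic factors, how far reordering the equations can improve this worst-case guarantee when $\sigma\le1$ and the number of unknowns is unrestricted. For the best ordering, $m^2$ can be replaced by $(1-\sigma^2)^2m^2+m^{2/3}$. For a uniformly random ordering it can be replaced, with probability $0.9$, by $(1-\sigma^2)^2m^2+m^{2\sqrt2-2}$. Two explicit families of matrices show that neither expression can be reduced. The result for the best ordering extends to every relaxation parameter in $(0,1]$.
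\end{abstract}

\section{Problem Statement}
This note concerns the effect of the row ordering on the Kaczmarz algorithm (KA) \cite{kac}. Consider a consistent linear system whose matrix $B\in\R^{m\times n}$, $m\ge2$, has rank $n$ and rows $b_i^T$ of unit length. With relaxation parameter $\lambda$ and ordering $\pi$, one sweep of the KA multiplies the error by
\[
M_\pi=(I-\lambda b_{\pi(m)}b_{\pi(m)}^T)\cdots(I-\lambda b_{\pi(1)}b_{\pi(1)}^T).
\]
We assume $0<\lambda\le1$ throughout. We write $\|\cdot\|$ for the Euclidean and spectral norms, $C$ for positive absolute constants that may change from line to line, and
\[
\rho_\pi\triangleq\|M_\pi\|,\qquad \sigma\triangleq1/\|B^\dagger\|,\qquad \delta\triangleq1-\sigma^2,\qquad \ell\triangleq\ln(2m).
\]
Dai and Sch\"on \cite{ds} proved that every ordering satisfies
\begin{equation}
1-\rho_\pi^2\ge\frac{\lambda(2-\lambda)\sigma^2}{2+\lambda^2m^2}.
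\label{ds}
\end{equation}
They proposed two ways of going further: sharpening one estimate in their proof, and optimizing the partition of the rows into consecutively processed blocks. Any such partition defines an ordering. We therefore ask for the best bound in terms of $m$, $\lambda$ and $\sigma$ when the ordering may be chosen.

Sun and Ye \cite{sy} showed that, for $\lambda=1$ and $\sigma\to0$, there are square matrices on which no ordering removes the factor $m^2$. Oswald and Zhou \cite{oz} used matrix paving to find an ordering with $1-\rho_\pi^2\ge\lambda\sigma^2/(1+C\lambda\|B\|^2)^2$. Since $\|B\|^2$ can be of order $m$, this is no better than \eqref{ds} in the worst case. Sharp results for a prescribed ordering are given in \cite{fe,yd}. Square examples say nothing about $\sigma=1$, where a square $B$ is orthogonal.

We show that the answer changes as $\sigma$ approaches one. For $0<\sigma\le1$, define
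\begin{equation}
\gamma\triangleq\frac{\lambda\sigma^2}{1+(\lambda\delta m)^2+(\lambda m)^{2/3}},
\qquad
\gamma_{\rm r}\triangleq\frac{\sigma^2}{(\delta m)^2+m^{2\sqrt2-2}}.
\label{gam}
\end{equation}
Take the worst case over all $B$ with given $m$ and $\sigma$, with $n$ free. Up to powers of $\ell$, the value of $1-\rho_\pi^2$ is then $\gamma$ for the best ordering. When $\lambda=1$, it is $\gamma_{\rm r}$ for a typical uniformly random ordering. In particular, at $\sigma=\lambda=1$ the exponent $2$ in \eqref{ds} drops to $2\sqrt2-2\approx0.828$ after one shuffle, and to $2/3$ in the best ordering.

Section~\ref{low} constructs the examples, and Section~\ref{up} proves the matching convergence bounds. Comparisons with earlier results follow in Section~\ref{disc}, and open questions in Section~\ref{summ}.

\section{The new lower bounds}
\label{low}
Number the rows in the order of use. Let $v_i=v_{i-1}-\lambda r_ib_i$, with residuals $r_i=b_i^Tv_{i-1}$, be the errors of the KA. If $L$ is the strictly lower triangular part of $BB^T$, summing these relations gives the familiar identities (cf.\ \cite{ds,oz})
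\begin{equation}
Bv_0=(I+\lambda L)r,\qquad \|v_0\|^2-\|v_m\|^2=\lambda(2-\lambda)\|r\|^2.
\label{id}
\end{equation}
We allow repeated rows here, so that several sweeps are covered as well.

A \emph{trial path} is a sequence $w_i=w_{i-1}-\lambda p_ib_i$ in which $w_0\ne0$ and the steps $p_i$ are arbitrary, possibly complex. Its residuals are $z_i=b_i^Tw_{i-1}$, and its \emph{cost} is $\|p\|^2+\|z\|^2$.

\begin{Lemma}
\label{trial}
Let $M$ be the product of the KA steps along a sequence of rows. Every trial path along that sequence gives $1-\|M\|^2\le26\lambda\cdot\mathrm{cost}/\|w_0\|^2$.
\end{Lemma}
\begin{pf}
Start the KA at $w_0$. Since $Bw_0=z+\lambda Lp$, we have $r=p+(I+\lambda L)^{-1}(z-p)$. The symmetric part of $I+\lambda L$ is $(1-\frac\lambda2)I+\frac\lambda2BB^T\succeq\frac12I$, so the inverse has norm at most $2$. Hence $\|r\|^2\le(3\|p\|+2\|z\|)^2\le13\cdot\mathrm{cost}$, and \eqref{id} applies.
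\end{pf}

The first example starts from the equicorrelated rows of \cite{sy}. We add weakly coupled rows that raise the smallest singular value to $\sigma$ but do little to speed up the KA.

\begin{Theorem}
\label{t1}
For all $m\ge2$ and $\sigma,\lambda\in(0,1]$, there is a matrix $B$ with $m$ unit rows and $\|B^\dagger\|=1/\sigma$ such that
\[
1-\|M_\pi^j\|^2\le Cj\gamma\qquad\text{for every ordering $\pi$ and every $j\ge1$.}
\]
\end{Theorem}
\begin{pf}
If $\lambda m\le30$, take $m$ unit vectors in $\R^m$ with pairwise inner products $\delta$. The constant path at a unit singular vector for $\sigma$ costs $j\sigma^2$, which suffices.

Otherwise put
\[
h=\lfloor m/3\rfloor,\qquad c=\max\{\delta,(\lambda h)^{-2/3}\},\qquad 2a=(c-\delta)/(1-c).
\]
Then $\lambda h\ge8$ and $\lambda ch\ge2$. Either $a=0$, or $a\le c=(\lambda ch)^{-2}\le1/4$. Choose unit \emph{main rows} $b_0,\dots,b_{h-1}\in\R^h$ with pairwise inner products $c$. Add the $2h$ rows $\sqrt a\,b_i\pm\sqrt{1-a}\,e_i$, where the $e_i$ are new coordinate vectors. Then
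\[
B^TB=(1+2a)\sum\nolimits_{i<h}b_ib_i^T\ \oplus\ 2(1-a)I,
\]
whose smallest eigenvalue is $(1+2a)(1-c)=\sigma^2$. At most two further coordinate rows, in new variables, bring the number of rows to $m$.

By symmetry, we may assume that $\pi$ visits the main rows in their natural order. By the intermediate value theorem, there is $\vartheta\in(\pi/h,2\pi/h)$ with $(1-c)\cot(h\vartheta/2)+c\cot(\vartheta/2)=0$. For $\zeta=e^{\mathrm i\vartheta}$, this says that
\begin{equation}
\frac{1-c}{\zeta^h-1}+\frac{c}{\zeta-1}=-\frac12.
\label{root}
\end{equation}
Take the step $\zeta^k$ at the $k$-th use of a main row, $k=0,1,\dots$, and the step $0$ at all other rows. Choose $w_0$ in the span of the main rows with
\[
b_i^Tw_0=\mu_i\triangleq\frac\lambda2\zeta^i+\lambda c\,\frac{\zeta^i-1}{\zeta-1}.
\]
The residual at use $k$ is $\lambda\zeta^k/2$. For $k<h$ this follows from the choice of $w_0$. From use $k$ to use $k+h$, the residual changes by
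\[
-\lambda\zeta^k\Big(1-c+c\,\frac{\zeta^h-1}{\zeta-1}\Big)=\frac\lambda2\zeta^k(\zeta^h-1)
\]
according to \eqref{root}, so the formula persists. Consequently $|b_i^Tw|\le\frac32\lambda+\lambda ch\le2\lambda ch$ along the whole path, and each sweep costs at most $\frac54h+8ha(\lambda ch)^2\le10h$.

Up to an additive constant, $\mu_i$ equals $\zeta^i$ times a number of modulus at least $\frac{\lambda c}2\cot(\pi/h)\ge\lambda ch/8$. The average of $\zeta^0,\dots,\zeta^{h-1}$ has modulus at most $1/(h\sin\frac{\pi}{2h})\le1/\sqrt2$. The Gram matrix of the main rows acts as $1-c$ on vectors with zero sum. Writing $\bar\mu$ for the average of the $\mu_i$, we get
\[
\|w_0\|^2\ge\frac{\sum_i|\mu_i-\bar\mu|^2}{1-c}\ge\frac{h(\lambda ch)^2}{128\,\sigma^2}.
\]
Lemma~\ref{trial} now gives $1-\|M_\pi^j\|^2\le Cj\lambda\sigma^2/(\lambda ch)^2\le Cj\gamma$.
\end{pf}

Against a random ordering the idea can be iterated. The added rows are themselves made ineffective by attaching them to smaller copies of the example.

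\begin{Theorem}
\label{t2}
Let $\lambda=1$. For all $m\ge2$ and $\sigma\in(0,1]$, there is a matrix $B$ with $m$ unit rows and $\|B^\dagger\|=1/\sigma$ such that a uniformly random ordering satisfies $\E(1-\rho_\pi^2)\le C\gamma_{\rm r}$.
\end{Theorem}
\begin{pf}
Generate the ordering by giving the rows independent uniform times in $[0,1]$. Write $w(s)$ for the state of a trial path after the rows with times less than $s$. A \emph{module} is a matrix $B$ with unit rows, together with a unit vector $g$ such that $B^TB\succeq I+gg^T$. It has \emph{price} $\theta$ if, for each fixed $s$, a real trial path with $g^Tw(s)=1$ can be chosen as a function of the times, with expected cost at most $\theta$. Two copies of the scalar row $1$ form a module of price $2$, as the constant path shows.

\emph{The recursive step.} Take a module with $m'$ rows and price $\theta'\le2$, and integers $T\ge18$ and $q\ge1$. Introduce orthonormal vectors $g$ and $e_{ji}$, for $j\le T$ and $i\le q$. Put
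\[
u_j=q^{-1/2}\sum\nolimits_ie_{ji},\qquad d_{ji}=e_{ji}-(1-2^{-1/2})q^{-1/2}u_j .
\]
The square matrix with rows $d_{ji}$ is invertible and has norm at most one. Vectors $d_{ji}$ from different groups $j$ are orthogonal, and
\begin{equation}
d_{ji}^Td_{ji'}=\mathbf 1_{i=i'}-\frac1{2q},\qquad u_j^Td_{ji}=\frac1{\sqrt{2q}},\qquad \sum\nolimits_id_{ji}=\sqrt{q/2}\,u_j.
\label{dj}
\end{equation}
The new matrix has $T(q+6+6m')$ unit rows:
\begin{itemize}
\item the main rows $d_{ji}+g/\sqrt{2q}$;
\item for each $j$, six copies of the old module in new variables, with distinguished vectors $g_{j1},\dots,g_{j6}$;
\item the links $(u_j+g_{jl})/\sqrt2$.
\end{itemize}

For a vector $v$, the main rows of group $j$ contribute
\[
\sum\nolimits_i(e_{ji}^Tv)^2-(u_j^Tv)^2+\tfrac12(u_j^Tv+g^Tv)^2
\]
to $\|Bv\|^2$. We use the inequality $\frac12(a+b)^2+b^2\ge\frac13a^2$ twice. First, the six links and the six surplus terms $(g_{jl}^Tv)^2$ of the copies together contribute at least $2(u_j^Tv)^2$. A second application then gives $\|Bv\|^2\ge\|v\|^2+\frac T3(g^Tv)^2$. Thus we have a module.

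\emph{Its price.} Let $k_0$ be the number of main rows with times less than $s$. Choose the steps $p=(p_{ji})$ at the main rows so that the $g$-coordinate after $k$ of them is
\[
y_k=\cos\big(2\pi(k-k_0)/(Tq)\big).
\]
Then $g^Tw(s)=1$ and $\|p\|^2\le8\pi^2/T\le80/T$. Let $y_{ji}$ be the $g$-coordinate just before row $(j,i)$, let $\bar y_j$ be its average over $i$, and let $p_j=(p_{ji})_i$. By \eqref{dj}, all main residuals vanish if we choose the $e_{ji}$-coordinates of $w_0$ so that
\begin{equation}
d_{ji}^Tw_0=-\frac{y_{ji}}{\sqrt{2q}}-\frac1{2q}\sum_{(j,i')\text{ before }(j,i)}p_{ji'}.
\label{w0}
\end{equation}
The last term has modulus at most $\|p_j\|/(2\sqrt q)$. Since $\sum y_{ji}^2=Tq/2$, we obtain
\begin{equation}
\|w_0\|\ge(\sqrt T-\|p\|)/2\ge\sqrt T/4.
\label{size}
\end{equation}

We take the step zero at the links. Summing \eqref{w0} over $i$ gives $|u_j^Tw_0|\le|\bar y_j|+\|p_j\|/\sqrt2$, and this coordinate moves by at most $\|p_j\|/\sqrt2$ during the sweep. So $(u_j^Tw)^2\le2\bar y_j^2+4\|p_j\|^2$ at all times. Given $k_0$, the values $y_{j1},\dots,y_{jq}$ are sampled without replacement from numbers in $[-1,1]$ with zero sum. Hence $\E\bar y_j^2\le1/q$.

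In copy $(j,l)$, use the trial path of the old module for the time of link $(j,l)$, multiplied by the value of $-u_j^Tw$ at that time. All link residuals then vanish. The link time and the multiplier are independent of the times inside the copy. The expected cost is therefore at most
\begin{equation}
\frac{80}T+6\theta'\Big(\frac{2T}q+\frac{320}T\Big)\le\frac{4000}T+\frac{12\,\theta'T}q.
\label{price}
\end{equation}

\emph{The choice of parameters.} We claim that for each $x\ge1/2$ there is a module of price $1/x$ with at most $\Lambda x^{1+\sqrt2}$ rows, where $\Lambda$ is an absolute constant. The case $x=1/2$ was given above. For $x>1/2$, apply the recursive step with $\theta'=1/x'$ and
\[
x'=\max\{\tfrac12,\kappa x^{2-\sqrt2}\},\qquad T=\lceil8000x\rceil,\qquad q=\lceil24Tx/x'\rceil ,
\]
where $0<\kappa\le1/2$. The recursion terminates because $x'=1/2$ or $x'\le x/2$. By \eqref{price}, the new module has price $1/x$. Since $(2-\sqrt2)(1+\sqrt2)=\sqrt2$, its number of rows is at most
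\[
Cx\,(x^2/x'+m')\le C\big(\kappa^{-1}+\Lambda\kappa^{1+\sqrt2}\big)x^{1+\sqrt2}.
\]
Choosing first $\kappa$ small and then $\Lambda$ large proves the claim. Lemma~\ref{trial} and \eqref{size} give $\E(1-\rho_\pi^2)\le x^{-2}$ for this module when $x>1/2$.

For bounded $m$, Theorem~\ref{t1} already suffices. For large $m$, take $x=(m/2\Lambda)^{\sqrt2-1}$, and form the direct sum of the module with the matrix of Theorem~\ref{t1} on the remaining rows, of which there are at least $m/2$. The smallest singular value is $\sigma$, and
\[
\E(1-\rho_\pi^2)\le C\min\{m^{2-2\sqrt2},\ \sigma^2/(\delta m)^2\}\le C\gamma_{\rm r}.
\]
The last step follows by treating $\sigma^2\ge1/2$ and $\delta\ge1/2$ separately.
\end{pf}

\section{The matching convergence results}
\label{up}
We now show that both examples are extremal up to logarithmic factors. The rows are processed in the order of independent times $s_i\in[0,1]$, whose densities $f_i$ take values in $[\frac12,\frac32]$. Uniform densities give a uniformly random ordering, and a suitable bias will give the better exponent. By \eqref{id}, $1-\rho_\pi^2\ge\lambda\sigma^2/(1+m)^2$ always holds, so we may assume that $m$ is large.

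We use the following standard facts, for matrices with dimensions at most $m^3$.
\begin{itemize}
\item[(F1)] A sum $S$ of independent centered matrices of norm at most $a$ satisfies $\E\|S\|\le C(\sqrt{\ell v}+\ell a)$, where $v=\max\{\|\E SS^T\|,\|\E S^TS\|\}$. A centered matrix $S$ with jointly Gaussian entries satisfies $\E\|S\|\le C\sqrt{\ell v}$ \cite[Thms.~6.1.1, 4.1.1]{tropp}.
\item[(F2)] If $S$ is a sum of independent positive semidefinite matrices of norm at most one and $\|\E S\|\le3$, then $\|S\|\le C\ell$ with probability at least $1-m^{-2}$ \cite[Thm.~5.1.1]{tropp}.
\item[(F3)] The bound $\Pr(\|z\|>t)\le2e^{-t^2/(4v)}$ holds for a centered Gaussian vector with $\E\|z\|^2\le v$. It also holds for a sum of independent centered vectors of lengths at most $a_i$, where $\sum a_i^2\le v$ \cite{pin}.
\item[(F4)] A standard Gaussian matrix $Z$ with $q$ rows satisfies $\E\|ZY\|\le C(\sqrt q\|Y\|+\|Y\|_F)$ for fixed $Y$ (Chevet's inequality \cite{ver}).
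\item[(F5)] Taking the strictly lower triangular part of a matrix of order at most $m$ increases its norm by at most a factor $C\ell$ \cite{os,oz}.
\end{itemize}

\subsection{Reduction to a matrix with independent rows}
Let $N$ be the orthogonal projector onto $\ker B^T$, and put $\eta_i=N_{ii}=1-b_i^T(B^TB)^{-1}b_i$. Let $\mathcal F$ be the span of the eigenvectors of $B^TB$ with eigenvalues above $2$. Let $g_i$ be the projection of $b_i$ onto $\mathcal F$, let $c_i=\|g_i\|^2$, and let $F=\sum g_ig_i^T$, acting on $\mathcal F$. If $\sigma\le1$, then
\begin{equation}
c_i\le2\,b_i^T\big(I-\sigma^2(B^TB)^{-1}\big)b_i\le2(\eta_i+\delta).
\label{ci}
\end{equation}
This inequality is what singles out the value $\sigma=1$.

We will expand the error, as a function of time, in a cosine series. The coefficients $y=(y_k)_{k=1}^{m^2}$ lie in $\mathcal F^{m^2}$. On this space define
\[
\xi_i(s)=\big(\sqrt2\cos(\pi ks)g_i\big)_k,\qquad \Sigma_i=I\otimes g_ig_i^T,\qquad D=\bigoplus\nolimits_k(\pi k/\lambda)^2F^{-1}.
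\]
Then $\int_0^1\xi_i=0$ and $\int_0^1\xi_i\xi_i^T=\Sigma_i$. Let $\Xi$ be the random matrix with rows $\xi_i(s_i)^T$. For a parameter $\eps\in(0,1]$, put $\Sigma=\sum\Sigma_i$ and $H_0=D+\eps^2\Sigma$. If $\mathcal F=\{0\}$, all conditions on these matrices below are vacuous.

For $W\succ0$ on $\mathcal F$, let $R(W)=F^{1/2}(F^{1/2}WF^{1/2})^{-1/2}F^{1/2}$. Since $2\sum_{k\ge1}((\pi k/\lambda)^2+a^2)^{-1}\le\lambda/a$ for $a>0$, we have
\begin{equation}
2\sum\nolimits_k\big((\pi k/\lambda)^2F^{-1}+W\big)^{-1}\preceq\lambda R(W),\qquad R(W)\,W\,R(W)=F.
\label{R}
\end{equation}
The matrix square root is monotone, so $W\succeq\eps^2F$ implies $R(W)\preceq I/\eps$. In particular,
\begin{equation}
\|H_0^{-1/2}\xi_i(s)\|^2\le\lambda c_i/\eps,\qquad \tr(H_0^{-1}\Sigma_i)\le\lambda c_i/\eps,\qquad \eps^2\Sigma_i\preceq\lambda\eps c_iH_0.
\label{lev}
\end{equation}

\begin{Lemma}
\label{red}
With probability at least $0.95$, the inequality
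\begin{equation}
H_0\preceq11\,(D+\Xi^TN\Xi)
\label{goal}
\end{equation}
implies $1-\rho_\pi^2\ge\lambda\min\{\sigma^2,1\}\,\eps^2/(C\ell^7)$.
\end{Lemma}
\begin{pf}
For $j\ge1$ with $2^j<m$, let $P_j$ be the spectral projector of $B^TB$ for $(2^j,2^{j+1}]$. Divide $[0,1]$ into $2^j$ equal intervals $J$, and let $B_J$ consist of the rows with times in $J$. There are at most $2m$ pairs $(j,J)$. By (F2), with probability at least $0.95$,
\begin{equation}
\|B_JP_j\|^2\le C\ell\ \text{ for all }(j,J),\qquad \Xi^T\Xi\preceq C\ell\,(D+\Sigma).
\label{good}
\end{equation}
For the second bound we normalize by $D+\Sigma$ and use \eqref{R} with $W=F$.

Let $v(s)$ be the error of the KA after the rows with times less than $s$, so that $r_i=b_i^Tv(s_i)$. Define a continuous path $w$ with $w(0)=v_0$ as follows. Its component orthogonal to $\mathcal F$ is constant, and $P_jw$ interpolates $P_jv$ linearly between the endpoints of the intervals of level $j$. The increment of $P_jv$ over $J$ is $-\lambda P_jB_J^Tr_J$. Hence
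\[
\mathcal E\triangleq\lambda^{-2}\int_0^1\dot w^TF^{-1}\dot w\le\sum_{j,J}C\ell\|r_J\|^2\le C\ell^2\|r\|^2.
\]
Let $G=B_JP_jB_J^T$, with rows in time order, and let $G_-$ be its strictly lower triangular part. For $s_i\in J$ and some $t_i\in[0,1]$,
\[
b_i^TP_j\big(w(s_i)-v(s_i)\big)=\lambda(G_-r_J)_i-\lambda t_i(Gr_J)_i .
\]
By (F5) and \eqref{good}, the vector of these differences over $s_i\in J$ has length at most $C\ell^2\|r_J\|$. The component orthogonal to $\mathcal F$ produces only a triangular term, from a Gram matrix of norm at most $2$. Adding the $O(\ell)$ components gives $\sum_i(b_i^Tw(s_i))^2\le C\ell^6\|r\|^2$.

Expand $w(s)=x+\sum_{k\ge1}\sqrt2\cos(\pi ks)y_k$, with $y_k\in\mathcal F$. Then $\mathcal E=\sum_k(\pi k/\lambda)^2y_k^TF^{-1}y_k$. As $\|F\|\le m$, the Cauchy--Schwarz inequality bounds the sum of the terms with $k>m^2$ by $\sqrt{\mathcal E/m}$, uniformly in $s$. Therefore
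\[
\|Bx+\Xi y\|^2+y^TDy\le C\ell^6\|r\|^2.
\]
Since $NB=0$, condition \eqref{goal} yields $y^T(D+\Sigma)y\le\eps^{-2}y^TH_0y\le C\ell^6\eps^{-2}\|r\|^2$. By \eqref{good}, it follows that $\sigma^2\|x\|^2\le\|Bx\|^2\le C\ell^7\eps^{-2}\|r\|^2$. Finally, \eqref{R} with $W=F$ gives $\|\sqrt2\sum_{k\le m^2}y_k\|^2\le y^T(D+\Sigma)y$. Evaluating the expansion at $s=0$, we find $\min\{\sigma^2,1\}\|v_0\|^2\le C\ell^7\eps^{-2}\|r\|^2$ for every $v_0$. Now apply \eqref{id}.
\end{pf}

The matrix $\Xi^TN\Xi$ need not be close to its mean. We therefore replace $N$ by a smaller matrix $A$ for which concentration does hold. It is defined by a variant of the self-consistent (Dyson) equations of random matrix theory, see e.g.\ \cite{hfs}.

Let $K=C_1\ell^3$, where $C_1$ is a large absolute constant, and fix an $m\times m$ matrix $\Psi\succeq0$. For $\phi\in[0,1/\eps]^m$ and $\Phi=\diag(\phi)$, put
\begin{equation}
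A=N\big(I+KN(\Phi+\Psi)N\big)^{-1}N,\qquad \psi_i=A_{ii},\qquad W=\sum\nolimits_i(\psi_i+\eps^2)g_ig_i^T .
\label{A}
\end{equation}
The map $\phi\mapsto(\lambda g_i^TR(W)g_i)_i$ is continuous and sends the cube $[0,1/\eps]^m$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on. With $R=R(W)$ and $H=H_0+\sum\psi_i\Sigma_i$, equations \eqref{R} and \eqref{A} give
\begin{equation}
\|H^{-1/2}\xi_i(s)\|^2\le\phi_i,\qquad 0\preceq A\preceq N,\qquad A(\Phi+\Psi)A\preceq A/K.
\label{fp}
\end{equation}
In particular $\sum_jA_{ij}^2\phi_j\le\psi_i/K$, and so $\psi_i\phi_i\le1/K$.

Write $\Xi H^{-1/2}=Q+X$, where $Q$ is the mean and $X$ has independent centered rows $x_i^T$. Then $\|x_i\|^2\le4\phi_i$. Because $\frac12\le f_i\le\frac32$, the covariance of $x_i$ lies between $\frac12$ and $\frac32$ times $H^{-1/2}\Sigma_iH^{-1/2}$. Also, $\sum(\psi_i+\eps^2)\Sigma_i\preceq H$. For a fixed matrix $U$ with rows $u_i^T$, (F1) therefore gives
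\begin{equation}
\E\|X^TU\|\le C\ell\Big(\|U^T\Phi U\|+\max_i\frac{\|u_i\|^2}{\psi_i+\eps^2}\Big)^{1/2}.
\label{bern}
\end{equation}

\begin{Lemma}
\label{conc}
Suppose that, for each $i$, the $i$-th row of $AQ$ has squared length at most $8\ell\psi_i/K$. If $C_1$ is large enough, then with probability at least $0.95$,
\begin{equation}
\tfrac45H\preceq4\,(D+\Xi^TN\Xi)+\eps^2\sum_{i:\,\psi_i<\eps^2}\Sigma_i.
\label{main}
\end{equation}
\end{Lemma}
\begin{pf}
Let $\Delta=\E\|X^TAX-\E X^TAX\|$, and note that $\|\E X^TAX\|\le3/2$. The terms of $\sum\psi_ix_ix_i^T$ have norm at most $4/K$. By (F1), this sum contributes at most $C\ell/\sqrt K$ to $\Delta$.

For the off-diagonal part we use decoupling \cite{ver}. Let $X'$ be an independent copy of $X$. The sum $\sum_{i\ne j}A_{ij}x_ix_j^T$ is four times the average, over all index sets $J$, of $\sum_{i\in J,j\notin J}A_{ij}x_ix_j^T$. Each of these sums has the law of a conditional expectation of $X^TAX'$. The off-diagonal part thus contributes at most $4\E\|X^TAX'\|$.

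Apply \eqref{bern} with $U=AX'$, conditionally on $X'$. By \eqref{fp}, $U^T\Phi U\preceq X'^TAX'/K$. By (F3), applied to $u_i=\sum_jA_{ij}x_j'$, the maximum in \eqref{bern} has expectation at most $C\ell/K$. Altogether,
\[
\Delta\le C\sqrt{(\Delta+1)\ell^3/K},
\]
so $\Delta$ is as small as we wish when $C_1$ is large.

Next apply \eqref{bern} with $U=AQ(I+Q^TAQ)^{-1/2}$. By \eqref{fp} and the hypothesis, $\E\|X^TU\|\le C\sqrt{\ell^3/K}$. By Markov's inequality, with probability at least $0.95$, both $\|X^TU\|$ and $\|X^TAX-\E X^TAX\|$ are at most $1/60$. In that case $X^TAQ+Q^TAX\succeq-\frac1{30}(I+Q^TAQ)$. Expanding $(Q+X)^TA(Q+X)$ gives
\[
\Xi^TN\Xi\succeq\Xi^TA\Xi\succeq\tfrac12\sum\psi_i\Sigma_i-\tfrac1{20}H.
\]
Combine this with $H\preceq D+2\sum\psi_i\Sigma_i+\eps^2\sum_{\psi_i<\eps^2}\Sigma_i$.
\end{pf}

It remains to absorb the last term of \eqref{main}. We do this in two ways.

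\subsection{A uniformly random ordering}
\begin{Theorem}
\label{t3}
Let $\lambda=1$. For every $B$ with $\sigma\le1$, a uniformly random ordering satisfies $1-\rho_\pi^2\ge\gamma_{\rm r}/(C\ell^{12})$ with probability at least $0.9$.
\end{Theorem}
\begin{pf}
Take $f_i=1$ and $\Psi=0$, so that $Q=0$. Put $\tau(d)=\sum_{\psi_i<d}c_i$. We first prove a counterpart of the recursion in Theorem~\ref{t2}:
\begin{equation}
\tau(d)\le2m\delta+6Kmd/\theta+16K\theta\,\tau(2\theta^2),\qquad d>0,\quad 0<\theta\le1.
\label{rec}
\end{equation}
Let $u_k$ be an orthonormal eigenbasis of $N\Phi N$ on the range of $N$, with eigenvalues $\mu_k$. Let $h$ be the number of $\mu_k$ exceeding $2/\theta$. Comparing the diagonals of $N=\sum u_ku_k^T$ and $A=\sum u_ku_k^T/(1+K\mu_k)$ gives
\begin{equation}
\sum_{\psi_i<d}\eta_i\le3Kmd/\theta+h.
\label{eta}
\end{equation}

Let $P$ be the spectral projector of $R$ for $(1/\theta,\infty)$, and let $\Phi'=\diag(g_i^TRPg_i)$. Then $\Phi\preceq I/\theta+\Phi'$, so $u_k^T\Phi'u_k\ge\mu_k/2$ whenever $\mu_k>2/\theta$. Using $W=R^{-1}FR^{-1}$, we obtain
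\[
\frac h{4K}\le\tr(A\Phi')\le\tr(WRP)=\tr(FR^{-1}P)\le\theta\tr(FP).
\]
Similarly, $\sum\psi_i\|Pg_i\|^2\le\tr(WP)\le\theta^2\tr(FP)$. The rows with $\psi_i\ge2\theta^2$ therefore account for at most half of $\tr(FP)=\sum\|Pg_i\|^2$. Hence $\tr(FP)\le2\tau(2\theta^2)$ and $h\le8K\theta\tau(2\theta^2)$. Together with \eqref{ci} and \eqref{eta}, this proves \eqref{rec}.

Let $\nu=1/\sqrt2$, and let $\Lambda\ge0$ be the least number such that $\tau(d)\le m(4\delta+\Lambda d^\nu)$ for all $d>0$. It is finite: $\psi_i=0$ implies $\eta_i=0$, so $\tau(d)\le2m\delta$ for small $d$. For $d\le1$, choose $\theta=d^{1-\nu}/(64K)$ in \eqref{rec}. Since $(1-\nu)(1+2\nu)=\nu$, we get
\[
\tau(d)/m\le3\delta+(384K^2+\Lambda/4)\,d^\nu.
\]
This also holds for $d>1$, as $\tau\le m$. By minimality, $\Lambda\le512K^2$.

Now take $1/\eps=C\big(\delta m+(K^2m)^{\sqrt2-1}\big)$ with $C$ large. Then
\[
\eps\,\tau(\eps^2)\le4\eps\delta m+512K^2m\,\eps^{1+\sqrt2}\le1/5.
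\]
By \eqref{lev}, the last term of \eqref{main} is at most $H/5$, so \eqref{main} implies \eqref{goal}. Since $\eps^{-2}\le C\ell^5\sigma^2/\gamma_{\rm r}$, Lemmas~\ref{red} and~\ref{conc} finish the proof.
\end{pf}

\begin{Remark}
Above the threshold, the polynomial dependence on $m$ disappears. Suppose that $\sigma^2\ge1+t$ with $0<t\le1$. Then $\eta_i\ge t/2$, and $A\succeq\eps N/(2K)$ when $\Psi=0$. For $\eps=t/(4K)$ the last sum in \eqref{main} is empty. A uniformly random ordering thus has $1-\rho_\pi^2\ge\lambda t^2/(C\ell^{13})$ with probability at least $0.9$.
\end{Remark}

\subsection{The best ordering}
To improve on Theorem~\ref{t3}, we bias the times along random linear dependencies among the rows. The idea is similar to Gaussian rounding in semidefinite programming \cite{gw}.

\begin{Theorem}
\label{t4}
For every $B$ with $\sigma\le1$ and every $\lambda\in(0,1]$, there is an ordering with $1-\rho_\pi^2\ge\gamma/(C\ell^{13})$.
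\end{Theorem}
\begin{pf}
Let $1/\eps=C_2K\big(1+\lambda\delta m+(\lambda m)^{1/3}\big)$, where the constant $C_2$ is chosen last. Then $\omega\triangleq\lambda\eps^3m\le(C_2K)^{-3}$. Define
\[
S=\{i:\delta<\eta_i\le3K\eps\},\qquad V_i=\eps^2H_0^{-1/2}\Sigma_iH_0^{-1/2},\qquad V=\sum_{i\in S}V_i\preceq I.
\]
For $i\in S$, \eqref{ci} and \eqref{lev} give $c_i\le4\eta_i$ and $\tr V_i\le4\lambda\eps\eta_i$. Let $P$ be the spectral projector of $V$ for $[\frac15,1]$. Its rank $q$ satisfies
\begin{equation}
q\le5\tr V\le60K\lambda\eps^2m=60K\omega/\eps.
\label{rank}
\end{equation}

\emph{The densities.} Let $Z=PZ_0$, where $Z_0$ is a standard Gaussian matrix with $m$ columns. Let $n_i$ be the $i$-th column of $N$, so that $\|n_i\|^2=\eta_i$. Put $f_i=1$ for $i\notin S$, and
\[
f_i(s)=1+\sqrt{\frac{\eps}{\lambda K}}\ \frac{\xi_i(s)^TH_0^{-1/2}Zn_i}{\eta_i},\qquad i\in S.
\]
Each $f_i$ has integral one. By \eqref{lev}, $f_i(s)-1$ is a centered Gaussian variable with variance at most $4/K$. As a function of $s$ it is a cosine polynomial of degree at most $m^2$. By Bernstein's inequality for the derivative, its maximum modulus is at most twice that on a grid of spacing $1/(4m^2)$. A union bound shows that all $f_i$ take values in $[\frac12,\frac32]$ with probability at least $0.99$.

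For such $Z$, integration against the $f_i$ gives
\begin{equation}
N\,\E(\Xi\mid Z)\,H_0^{-1/2}=\beta Y,\qquad Y=Y(Z)\triangleq\sum_{i\in S}\frac{n_in_i^T}{\eta_i}Z^TV_i,\qquad \beta^2=\frac m{K\omega}.
\label{Y}
\end{equation}

\emph{Moments of $Y$.} Here expectations are over the unconditioned Gaussian matrix $Z$. Let $\Gamma_{ij}=\tr(PV_iV_jP)/(\eta_i\eta_j)$ for $i,j\in S$, and let $\Gamma_{ij}=0$ otherwise. Then $\Gamma\succeq0$ and $\Gamma_{ii}\le16\lambda^2\eps^2$. With $\circ$ denoting the entrywise product, $\E YY^T=N(N\circ\Gamma)N$. By the Schur product theorem, $0\preceq N\circ\Gamma\preceq I\circ\Gamma$. Hence
\begin{equation}
\|\E YY^T\|\le16\lambda^2\eps^2,\qquad \E\|Y\|_F^2\le16\lambda^2\eps^2\sum_{i\in S}\eta_i\le48K\omega.
\label{mom}
\end{equation}
Since $\sum_jN_{ij}^2=\eta_i$, we also have
\[
\E Y^TY=\sum_{i,j\in S}N_{ij}^2\,\frac{V_iPV_j}{\eta_i\eta_j}\preceq\sum_{i\in S}\frac{V_i^2}{\eta_i}\preceq4\lambda\eps I.
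\]
Thus $\E\|Y\|\le C\sqrt{\ell\eps}$ by (F1).

Next, $\E ZY=PV$. Let $Z'$ be an independent copy of $Z$. Rotating the pair $(Z,Z')$ by $45^\circ$ shows that $ZY(Z)-Z'Y(Z')$ has the law of $ZY(Z')+Z'Y(Z)$. By Jensen's inequality, (F4), \eqref{rank} and \eqref{mom},
\begin{equation}
\E\|ZY-PV\|\le2\,\E\|Z'Y(Z)\|\le C\sqrt{\ell K\omega}.
\label{chaos}
\end{equation}

\emph{The fixed point.} Take $\Psi=\beta^2\E YY^T$ in \eqref{A}. The resulting $A$, $\Phi$ and $H$ do not depend on $Z$. By \eqref{mom}, $\|\Psi\|\le1/\eps$ and $\tr\Psi\le48m$. Hence $A\succeq\eps N/(3K)$, and
\begin{equation}
\psi_i<\eps^2\quad\Longrightarrow\quad i\in S\ \text{ or }\ \eta_i\le\delta.
\label{bad}
\end{equation}
The $i$-th row of $\beta AY$ is a Gaussian vector with expected squared length $(A\Psi A)_{ii}\le\psi_i/K$. Since $H\succeq H_0$, the $i$-th row of $AQ$ is no longer than this row. By (F3), the hypothesis of Lemma~\ref{conc} fails with probability at most $0.01$ over $Z$.

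We also need a bound on $\tr(N\Phi)$. By \eqref{R},
\[
\tr(\Phi A\Phi)=\sum\psi_i\phi_i^2\le\sum\psi_i\|Rg_i\|^2\le\tr(RWR)=\tr F\le m.
\]
The Cauchy--Schwarz inequality gives
\[
\big(\tr(N\Phi)\big)^2\le\tr(A^\dagger)\tr(\Phi A\Phi)\le\big(49Km+K\tr(N\Phi)\big)m,
\]
and therefore $\tr(N\Phi)\le CKm$.

\emph{Conclusion.} By (F3), (F4), \eqref{rank}, \eqref{chaos} and Markov's inequality, we can fix $Z$ such that all $f_i$ take values in $[\frac12,\frac32]$, Lemma~\ref{conc} applies, and
\[
\|ZY-PV\|^2\le C\ell K\omega,\qquad \|Z\|^2+\|ZN\Phi^{1/2}\|^2\le CKm,\qquad \max_i\|Zn_i\|^2\le8\ell q.
\]
Now draw the times. Since $q/\eps^2\le60Km$, \eqref{bern} with $U=NZ^T$ gives $\E\|ZNX\|\le CK\sqrt m$. With positive probability, then, $\|ZNX\|\le CK\sqrt m$ and the conclusions of Lemmas~\ref{red} and~\ref{conc} both hold.

For any $y$, put $z=H_0^{1/2}y$. By \eqref{Y}, $ZN\Xi y=\beta ZYz+ZNXH^{1/2}y$, so
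\[
\|PVz\|\le C\sqrt{K^3\omega}\,\big(\|H^{1/2}y\|+\|N\Xi y\|\big).
\]
Moreover, $z^TVz\le\frac15\|z\|^2+5\|PVz\|^2$ by the definition of $P$. For large $C_2$ we conclude that
\[
\eps^2\sum_{i\in S}\Sigma_i\preceq\tfrac3{10}H+\tfrac1{10}\Xi^TN\Xi.
\]
By \eqref{ci} and \eqref{lev}, we also have $\eps^2\sum_{\eta_i\le\delta}\Sigma_i\preceq4\lambda\eps\delta mH_0\preceq H/10$. Inserting both bounds into \eqref{main}, by way of \eqref{bad}, gives \eqref{goal}. Since $\eps^{-2}\le C\ell^6\lambda\sigma^2/\gamma$, Lemma~\ref{red} finishes the proof.
\end{pf}

Theorems~\ref{t1} and~\ref{t4} have the following immediate consequence.

\begin{Corollary}
Fix $m\ge2$ and $\sigma,\lambda\in(0,1]$. For the worst matrix, taken in its best ordering, the number of sweeps needed to halve every initial error lies between $1/(C\gamma)$ and $C\ell^{13}/\gamma$.
\end{Corollary}

\section{Discussion}
\label{disc}
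\subsection{Comparison with the bound given in \cite{ds}}
Comparing \eqref{ds} with \eqref{gam} shows the following.
\begin{enumerate}
\item If $\sigma$ is at most a fixed number below one, then $\gamma$ has the order of the right-hand side of \eqref{ds}, for every $\lambda\in(0,1]$. In this range, neither a sharper proof nor an optimal partition can improve a bound in terms of $m$, $\lambda$ and $\sigma$ by more than a constant factor.
\item At $\sigma=\lambda=1$, the whole improvement is due to the ordering. Indeed, take planar rows at angles $\vartheta,2\vartheta,\dots,m\vartheta$, as in the example of \cite{oz}, but with a smaller $\vartheta$. Then $2\sigma^2=m-\sin(m\vartheta)/\sin\vartheta$, so $\sigma=1$ for some $\vartheta$ with $\vartheta^2\sim12/m^3$. In the natural order, $\rho_\pi=\cos^{m-1}\vartheta$ and $1-\rho_\pi^2\sim12/m^2$.
\item Optimizing \eqref{ds} over $\lambda$ gives the order $\sigma^2/m$. After reordering, the choice $\lambda=\min\{1,1/(m\delta^{3/2})\}$ maximizes $\gamma$ up to a constant factor, and gives the order $\sigma^2/(m\sqrt\delta+m^{2/3})$.
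\end{enumerate}

\subsection{Comparison with the bounds given in \cite{sy,oz,yd}}
The matrix of \cite{sy} accounts for the term $(\lambda\delta m)^2$ in \eqref{gam}. The terms $(\lambda m)^{2/3}$ and $m^{2\sqrt2-2}$, which survive at $\sigma=1$, require overdetermined systems. The bounds of \cite{oz,yd} use further information, namely $\|B\|$ or $\|L\|$, and are preferable when these norms are small. Theorems~\ref{t3} and~\ref{t4} place no restriction on them.

\subsection{Comparison with the randomized algorithm}
For $\lambda=1$, the randomized KA \cite{sv} reduces the mean squared error by a factor $e^{-\sigma^2}$ or better every $m$ steps. For square systems, a rate of the same order holds when the rows are reshuffled before each sweep \cite{ls}. By Theorem~\ref{t1}, even at $\sigma=1$, every fixed ordering can need a number of sweeps of order $m^{2/3}$ to halve the worst initial error.

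\section{Summary}
\label{summ}
For $\sigma\le1$ we have found, up to logarithmic factors, the worst-case contraction of a KA sweep in the best ordering (for $\lambda\le1$) and in a uniformly random ordering (for $\lambda=1$). At $\sigma=1$ the two differ by a power of $m$. Three questions remain open. The first is whether the logarithmic factors, which we have not optimized, can be removed. The second is the sharp dependence on $n$, since our examples use many unknowns. The third concerns the spectral radius of $M_\pi$. Theorems~\ref{t3} and~\ref{t4} bound it from above, but our lower bounds are for the spectral norm, the quantity studied in \cite{ds}, and Theorem~\ref{t2} covers one sweep only.

\end{document}
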